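# A Short Proof of the Gaussian-Codebook Bounds for Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kipnis, Reeves and Eldar bounded the mean-square error (MSE) of compressed sensing at bitrate $R$ by the minimum MSE of an unquantized problem with a degraded spectrum. Their two bounds concern i.i.d. signals of finite variance and right-orthogonally invariant sensing matrices with bounded, convergent spectra. We give a short, self-contained proof of both bounds under these assumptions, at every positive rate. The proof uses a Gaussian codebook, with a likelihood encoder in place of minimum distance encoding. Jensen's inequality then lets us exchange the selected codeword for the output of a Gaussian channel, and a law of large numbers shows that the exchange costs nothing in the limit.**

## I. Introduction

We study the recovery of a random vector $X\in\mathbb R^n$ from $nR$ bits describing the measurements

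$$Y=\mathbf HX+N, \tag{1}$$

where $\mathbf H$ is an $m\times n$ sensing matrix and $N$ is standard Gaussian. For i.i.d. signals and right-orthogonally invariant matrices with bounded, convergent spectra, Kipnis, Reeves and Eldar [1] stated two upper bounds on the optimal MSE:

- *Compress-and-Estimate (CE):* The bitrate constraint costs no more than an explicit reduction of the signal-to-noise ratio.
- *Linear Compress-and-Estimate (LCE):* It costs no more than an explicit water-filling transformation of the spectrum of $\mathbf H^T\mathbf H$.

The conference paper [1] does not include proofs of these bounds. The closest argument known to us is due to Kipnis and Reeves [2]. They couple the output of a random spherical code with that of a Gaussian channel, estimate the tails of the angle to the nearest codeword, and obtain a bound in Wasserstein distance. This controls Lipschitz estimators, and they apply it to approximate message passing with i.i.d. Gaussian matrices. The transportation inequalities of Kipnis, Rini and Goldsmith [3] also control Lipschitz estimators. The bounds of [1], however, involve the conditional mean, for which the assumptions provide no dimension-free Lipschitz constant.

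We prove both bounds by one argument that avoids spherical geometry and needs no regularity of the estimator. The bounds concern the best code of rate $R$, so we may choose the encoder. We choose one whose output density can be compared *pointwise* with that of a Gaussian channel.

The tools are known, and we prove what we use. The encoder is the likelihood encoder of Cuff [4] and Song, Cuff and Poor [5], with a freely chosen codebook distribution as in Havasi et al. [6]. Its description by exponential variables appears in [7], [8]. The use of Jensen's inequality to analyze such encoders is due to Yassaee, Aref and Gohari [9]. That Gaussian codebooks can serve non-Gaussian data is classical [10]. Our contribution is to reduce the theorems of [1] to these tools.

## II. Problem Formulation

### A. Problem assumptions

As in [1], we consider sequences of problems with $m/n\to\delta\in(0,\infty)$, in which $X$, $\mathbf H$ and $N$ are independent and the following hold.

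- **A1** The signal has i.i.d. entries with law $P_X$, mean zero and variance $\sigma^2\in(0,\infty)$.
- **A2** The matrices $\mathbf H$ and $\mathbf HO$ have the same law for every orthogonal $O$.
- **A3** Almost surely, the empirical spectral distribution $\mu_n$ of $\mathbf H^T\mathbf H$ converges to a nonrandom, compactly supported $\mu$, and $\limsup_n\lambda_{\max}(\mathbf H^T\mathbf H)<\infty$.

The last condition is printed with "$\le\infty$" in [1], where the accompanying text specifies boundedness.

Put $K=\mathbf H\mathbf H^T$ and $v(\lambda)=1+\sigma^2\lambda$, so that $\mathsf{Cov}(Y\mid\mathbf H)=v(K)$. The matrices $K$ and $\mathbf H^T\mathbf H$ have the same nonzero eigenvalues. Hence, almost surely, every continuous $\phi$ satisfies

$$\frac1n\operatorname{tr}\phi(K)=\int\phi\,d\mu_n+\Big(\frac mn-1\Big)\phi(0)\;\longrightarrow\;\int\phi\,d\nu. \tag{2}$$

Here $\nu$ is obtained from $\mu$ by adding $\delta-1$ to the mass at the origin. It is a nonnegative measure of total mass $\delta$.

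### B. Distortion and MMSE functions

A rate $R$ code maps $Y$ to one of $M=\lfloor2^{nR}\rfloor$ indices, and maps the index to an estimate $\hat X$. Both maps may depend on $\mathbf H$.

*Definition 1 ([1]):* The distortion function $D(P_X,\mu,R)$ is the infimum of the numbers $d$ such that some rate $R$ coding scheme satisfies $\limsup_n\frac1n\mathbb E\|X-\hat X\|^2\le d$ for every sequence of problems obeying A1–A3. The MMSE function is $\mathcal M(P_X,\mu)=\lim_{R\to\infty}D(P_X,\mu,R)$.

We use two consequences of this definition.

First, it suffices to construct a *random* code for each sequence of problems separately. Indeed, for each value of $\mathbf H$, choose a deterministic code whose MSE is within $1/n$ of the infimum. This single scheme is within $1/n$ of every random code, along every sequence. The choice can be made measurably, since it is enough to search over rational reproduction points with their optimal encoders.

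Second, for a random $m\times n$ matrix $\mathbf G$ independent of $(X,N)$, write

$$\mathsf{mmse}(\mathbf G)=\tfrac1n\,\mathbb E\big\|X-\mathbb E[X\mid \mathbf GX+N,\mathbf G]\big\|^2 .$$

No code outperforms the conditional mean. Thus every sequence $\mathbf G_n$ obeying A2 and A3 with limiting spectrum $\mu'$ satisfies

$$\limsup_{n\to\infty}\mathsf{mmse}(\mathbf G_n)\le\mathcal M(P_X,\mu'). \tag{3}$$

## III. Achievability using a Likelihood Encoder

### A. Coding scheme

The scheme is specified by continuous functions $a\ge0$ and $s\ge1$ on $[0,\infty)$ and a back-off parameter $t\in(0,1)$. It imitates the Gaussian channel

$$Z=AY+W,\qquad A=\sqrt{t\,a(K)}, \tag{4}$$

where $W\sim\mathcal N(0,I_m)$ is independent of everything else. Put $S=s(K)$. Let $w(\cdot\mid y)$ and $q$ be the densities of $\mathcal N(Ay,I_m)$ and $\mathcal N(0,S)$, and define

$$\ell(y,z)=\frac{w(z\mid y)}{q(z)}.$$

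The steps are as follows.

- *Gaussian codebook:* Draw codewords $C_1,\dots,C_M$ from $q$ and standard exponential variables $U_1,\dots,U_M$. Given $\mathbf H$, these are independent of each other and of $(X,Y)$.
- *Likelihood encoding:* Send the index $J$ that minimizes $U_j/\ell(Y,C_j)$. These ratios are independent exponentials with rates $\ell(Y,C_j)$. So, given $Y$ and the codewords, $J=j$ with probability proportional to $\ell(Y,C_j)$.
- *Signal estimation:* Output $\hat X=\Pi\varphi(C_J)$. Here $\varphi(z)=\mathbb E[X\mid Z=z,\mathbf H]$ is the Bayes estimator for (4), and $\Pi$ is the projection onto the centered ball of radius $\sigma\sqrt n$.

We write $T\mu$ for the push-forward of $\mu$ under a map $T$, and $\log$ for the base two logarithm.

*Proposition 1 (General Achievability):* Assume A1–A3, let $R>0$, and suppose that

$$\frac12\int\log s\,d\nu=R,\qquad\int\frac{1+av}{s}\,d\nu=\delta. \tag{5}$$

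Put $T(\lambda)=\lambda a(\lambda)/(1+a(\lambda))$. For each sequence of problems there are nonrandom $t_n\to1$ for which the scheme satisfies

$$\limsup_{n\to\infty}\tfrac1n\mathbb E\|X-\hat X\|^2\le\mathcal M(P_X,T\mu).$$

Consequently, $D(P_X,\mu,R)\le\mathcal M(P_X,T\mu)$.

The proof is in Section IV. The two theorems of [1] correspond to two choices of $(a,s)$.

### B. Compress-and-Estimate

*Theorem 1 (CE Achievability [1, Thm. 1]):* Assume A1–A3 and put $\gamma=\int\lambda\,d\mu$. For every $R>0$, we have $D(P_X,\mu,R)\le\mathcal M(P_X,T\mu)$, where

$$T(\lambda)=\frac{1-2^{-2R/\delta}}{1+(\gamma/\delta)\sigma^2\,2^{-2R/\delta}}\,\lambda .$$

*Proof:* Put $\rho=1+\gamma\sigma^2/\delta$, and take the constant functions $s=2^{2R/\delta}$ and $a=(s-1)/\rho$. Since $\nu$ has mass $\delta$ and $\int v\,d\nu=\delta\rho$, both conditions in (5) hold. Moreover,

$$\frac a{1+a}=\frac{s-1}{s-1+\rho}=\frac{1-1/s}{1+(\rho-1)/s}.$$

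Apply Proposition 1. ■

### C. Linear transformation Compress-and-Estimate

*Theorem 2 (LCE Achievability [1, Thm. 2]):* Assume A1–A3 and put $c(\lambda)=\lambda\sigma^4/(1+\lambda\sigma^2)$. Given $R>0$, let $\theta>0$ solve $R=\frac12\int\log^+(c/\theta)\,d\mu$. Then $D(P_X,\mu,R)\le\mathcal M(P_X,T_\theta\mu)$, where

$$T_\theta(\lambda)=\lambda\,\frac{[c(\lambda)-\theta]^+}{c(\lambda)+\theta\lambda\sigma^2},\qquad T_\theta(0)=0 .$$

*Proof:* Take $s=\max\{1,c/\theta\}$ and $a=(s-1)/v$. Since $s(0)=1$, the first condition in (5) is the equation defining $\theta$. The second holds because $1+av=s$. For $\lambda>0$,

$$\frac a{1+a}=\frac{s-1}{s+\lambda\sigma^2}=\frac{[c-\theta]^+}{c+\theta\lambda\sigma^2}.$$

Apply Proposition 1. ■

### D. Discussion

In the CE case, rescale the codewords to $\hat y_j=(1-1/s)\,C_j/\sqrt{ta}$. Completing the square in $\ln\ell$ shows that the encoder is

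$$J=\arg\min_j\Big\{\|Y-\hat y_j\|^2+\frac{2\rho}{ts}\ln U_j\Big\}.$$

This is minimum distance encoding over an i.i.d. Gaussian codebook, with a random offset attached to each codeword. It retains the feature emphasized in [1]: apart from the back-off $t$, it depends on the model only through $\delta$ and the average power $\rho$, and it never sees $\mathbf H$. In the LCE case, one codebook with covariance $s(K)$ carries out the water-filling, so no division into blocks is needed.

The offsets are what make the analysis short. We make no claim about the encoder without offsets described in [1]. Theorems 1 and 2 are inequalities for $D$ and do not require one.

## IV. Proof of Proposition 1

### A. Exchanging the codeword for the channel output

Whitening the noise $AN+W$ in (4) gives

$$(I+A^2)^{-1/2}Z=\mathbf G_tX+N',\qquad \mathbf G_t=(I+A^2)^{-1/2}A\mathbf H,$$

where $N'$ is standard Gaussian and independent of $(X,\mathbf H)$. Therefore $\frac1n\mathbb E\|X-\varphi(Z)\|^2=\mathsf{mmse}(\mathbf G_t)$. Define

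$$\varepsilon_n(t)=\mathbb E\,\frac{\ell(Y,Z)}{M+\ell(Y,Z)},\qquad \kappa_n=\mathbb E\,\Big|\tfrac1n\|X\|^2-\sigma^2\Big| .$$

*Lemma 1:* For every $n$ and $t$,

$$\sqrt{\tfrac1n\mathbb E\|X-\hat X\|^2}\le\sqrt{\mathsf{mmse}(\mathbf G_t)+4\sigma^2\varepsilon_n(t)}+\sqrt{\kappa_n}. \tag{6}$$

*Proof:* Condition on $(\mathbf H,X,Y)$ and suppress $Y$ in $w$ and $\ell$. Each $\ell(C_i)$ has mean $\int w=1$. By symmetry of the codewords and Jensen's inequality, the density $p$ of $C_J$ satisfies

$$p(z)=Mq(z)\,\mathbb E\,\frac{\ell(z)}{\ell(z)+\sum_{i=2}^M\ell(C_i)}\;\ge\;\frac{Mw(z)}{\ell(z)+M-1}\;\ge\;w(z)\Big(1-\frac{\ell(z)}{M+\ell(z)}\Big). \tag{7}$$

The loss $F(z)=\frac1n\|\Pi X-\Pi\varphi(z)\|^2$ takes values in $[0,4\sigma^2]$. Integrate the nonnegative function $4\sigma^2-F$ against (7), and then average over $(\mathbf H,X,Y)$. This gives

$$\mathbb EF(C_J)\le\mathbb EF(Z)+4\sigma^2\varepsilon_n(t).$$

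Since $\Pi$ is $1$-Lipschitz, $\mathbb EF(Z)\le\mathsf{mmse}(\mathbf G_t)$. Finally,

$$\|X-\Pi X\|^2\le\big(\|X\|-\sigma\sqrt n\big)^2\le\big|\|X\|^2-n\sigma^2\big|,$$

and (6) follows from the triangle inequality in $L^2$. ■

### B. A law of large numbers

The next estimate is of a standard kind. We give a version that needs only second moments.

*Lemma 2:* Let $\xi\in\mathbb R^d$ have independent entries of mean zero and variance one. For any fixed matrix $L$ with operator norm $\|L\|$,

$$\mathbb E\,\Big|\|L\xi\|^2-\operatorname{tr}LL^T\Big|\le\|L\|^2\Big(\mathbb E\big|\|\xi\|^2-d\big|+\sqrt{2d}\Big).$$

*Proof:* We may assume $\|L\|=1$. The entries of $B=L^TL$ then satisfy $0\le B_{ii}\le1$ and $\sum_{i,j}B_{ij}^2\le d$. Write

$$\|L\xi\|^2-\operatorname{tr}B=\sum_iB_{ii}(\xi_i^2-1)+\sum_{i\ne j}B_{ij}\xi_i\xi_j .$$

The second sum has second moment $2\sum_{i\neq j}B_{ij}^2\le2d$. The $L^1$ norm of the first sum is convex in $(B_{ii})\in[0,1]^d$, so it is largest at a vertex of the cube. At a vertex, the sum is the conditional expectation of $\|\xi\|^2-d$ given a subset of the coordinates. Its $L^1$ norm is therefore at most $\mathbb E|\|\xi\|^2-d|$. ■

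### C. Passing to the limit

*The likelihood ratio.* Fix $t<1$ and condition on a sequence of matrices for which A3 holds. By (4),

$$\ln\ell(Y,Z)=\tfrac12\ln\det S+\tfrac12\|S^{-1/2}Z\|^2-\tfrac12\|W\|^2 .$$

Let $\xi=(X/\sigma,N,W)$, which has dimension $d=n+2m$. Then $S^{-1/2}Z=L\xi$, where

$$L=S^{-1/2}\,[\,\sigma A\mathbf H\;\;\;A\;\;\;I\,],\qquad LL^T=\Big(\frac{1+tav}{s}\Big)(K).$$

By A3 and continuity, $\|L\|$ is bounded in $n$. The $L^1$ law of large numbers, applied to the three blocks of $\xi$, gives $\mathbb E|\|\xi\|^2-d|=o(n)$. It also gives $\|W\|^2/n\to\delta$ and $\kappa_n\to0$. Lemma 2, (2) and (5) now show that, in probability,

$$\frac1n\ln\ell(Y,Z)\;\longrightarrow\;\frac12\int\Big(\ln s+\frac{1+tav}{s}-1\Big)d\nu\;=\;R\ln2-\frac{1-t}2\int\Big(1-\frac1s\Big)d\nu .$$

The last integral is positive, because $s\ge1$ and $\int\log s\,d\nu=2R>0$. Hence $\ell(Y,Z)/M\to0$ in probability. Bounded convergence, first given the matrices and then over them, yields

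$$\varepsilon_n(t)\to0\qquad\text{for each fixed }t<1 .$$

We can therefore choose nonrandom $t_n\to1$, slowly enough that $\varepsilon_n(t_n)\to0$.

*The degraded matrices.* Replacing $\mathbf H$ by $\mathbf HO$ leaves $K$ unchanged and replaces $\mathbf G_t$ by $\mathbf G_tO$. Thus the matrices $\mathbf G_{t_n}$ obey A2. By the singular value decomposition,

$$\mathbf G_t^T\mathbf G_t=T^{(t)}(\mathbf H^T\mathbf H),\qquad T^{(t)}(\lambda)=\frac{\lambda\,t\,a(\lambda)}{1+t\,a(\lambda)} .$$

The map $T$ is continuous, and $tT(\lambda)\le T^{(t)}(\lambda)\le T(\lambda)\le\lambda$. Hence the matrices $\mathbf G_{t_n}$ obey A3 with limiting spectrum $T\mu$.

Taking $t=t_n$ in (6) and applying (3), we conclude that

$$\limsup_{n\to\infty}\tfrac1n\mathbb E\|X-\hat X\|^2\le\limsup_{n\to\infty}\mathsf{mmse}(\mathbf G_{t_n})\le\mathcal M(P_X,T\mu).$$

The bound on $D$ follows from the first observation in Section II-B. ■

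The last step does not assume that $\mathcal M$ is continuous in the spectrum. The bounds therefore hold at phase transitions as well.

## V. Conclusion

Under A1–A3, the CE and LCE bounds of [1] follow from the density inequality (7) and a law of large numbers for a quadratic form. The two bounds differ only in the choice of the functions $a$ and $s$. Since the proof never evaluates the MMSE function, any valid single-letter formula for it can be substituted directly into either bound.
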